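# THE ERROR OF N-IPS ON TYPICAL OBSERVATIONS: SHARP TIME-UNIFORM BOUNDS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The particle filter N-IPS is studied for transition densities between $\varepsilon$ and $1/\varepsilon$, likelihoods between $1/a$ and $a$, and an approximate model within a factor $e^{\pm\beta}$ of the true one. Suppose that the observations come from the true model, and that the approximate model is normalized and is chosen using past observations only. Then at each time the conditional root mean square error is at most $C(a/\sqrt N+\beta)\sqrt p/\varepsilon$, except on observation records of total probability $e^{-p}$. Here $C$ is universal and $p\ge1$ is arbitrary. For $a\ge2$, $\varepsilon\le1/2$ and $2\le p\le\min(a,1/\varepsilon)$, both coefficients have the optimal order over time-varying models. A bound valid for every record is also given, and the results are applied to local search in models with Lipschitz log-densities.

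**Keywords:** Particle filter, N-IPS, Local search, Uniform convergence

## 1. INTRODUCTION

The cost of a particle filter is proportional to the number $N$ of particles. One would therefore like to know how many particles an indefinitely long run needs, and how inexact the model may be.

Torma and Szepesvári (2001) met both questions when they added a local search to the $N$-Interacting Particle System (N-IPS). Building on Del Moral (1998), they bounded the conditional $L^1$ error, uniformly in time, by

$$\frac{5e^2a^4}{N^{\alpha/2}}+O\Big(\frac{\beta}{\varepsilon^2}\Big),\qquad \alpha=\frac{\varepsilon^2}{\varepsilon^2+1+2\log a}.$$

Here $\varepsilon$ is the mixing constant, $a$ bounds the likelihood, and $\beta$ is the model error. The rate $N^{-1/2}$ is now classical under these hypotheses, with a standard coefficient of order $a^2\varepsilon^{-6}$ (see Section 6). All these bounds treat the observations as arbitrary, although in a filtering problem they are produced by the system.

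In this article we bound the distribution of the conditional error over the observation records. For normalized approximate models chosen from past observations, the error is sub-Gaussian on the scale

$$\frac1\varepsilon\Big(\frac a{\sqrt N}+\beta\Big).$$

Thus root mean square accuracy $\tau$ is reached with $O(a^2\varepsilon^{-2}\tau^{-2})$ particles, where the standard bound asks for order $a^4\varepsilon^{-12}\tau^{-2}$. The admissible model error grows from order $\varepsilon^2\tau$ to order $\varepsilon\tau$. Neither order can be improved. A typical error of order $\beta/\varepsilon^2$ can return if the approximate likelihood fails to integrate to a constant, and local search can create this defect.

Section 2 describes the algorithm and the assumptions. The main theorem is proved in Section 3 and the lower bounds in Section 4. Section 5 treats local search. Earlier work is discussed in Section 6, and Section 7 concludes.

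## 2. THE N-IPS ALGORITHM WITH AN APPROXIMATE MODEL

Consider, on standard Borel spaces, the system

$$X_0\sim\pi_0,\qquad X_t\sim K_t(X_{t-1},\cdot),\qquad Y_t\sim g_t(y|X_t)\,dy,\qquad t\ge1 .$$

Let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$, and let $\eta_t=\pi_{t-1}K_t$ be the prediction. Given an approximate model $(\hat\pi_0,\hat K_t,\hat g_t)$, N-IPS runs as follows, for $i=1,\dots,N$.

1. Draw $X_0^{(i)}$ independently from $\hat\pi_0$.
2. For $t=1,2,\dots$:
   - Draw $Z_t^{(i)}\sim\hat K_t(X_{t-1}^{(i)},\cdot)$ independently.
   - Compute normalized weights $w_t^{(i)}\propto\hat g_t(Y_t|Z_t^{(i)})$.
   - Draw $X_t^{(i)}$ independently from the points $Z_t^{(j)}$, with probabilities $w_t^{(j)}$.

Let $\pi^N_t$ be the empirical measure of the $X_t^{(i)}$. We study

$$\mathcal E_t=\sup_{\|f\|_\infty\le1}E\big(|\pi_t^N(f)-\pi_t(f)|^2\,\big|\,Y_{1:t}\big)^{1/2},$$

which dominates the conditional $L^1$ error. Both $\hat K_t$ and $\hat g_t$ may depend on $Y_{1:t-1}$. We assume the following for all values of the arguments.

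**(A1)** $K_t$ and $\hat K_t$ have densities $k_t,\hat k_t\in[\varepsilon^2,1]$ with respect to a measure $\nu$.

**(A2)** $0<\hat g_t(y|z)\le a^2\int\hat g_t(y|z')\hat K_t(x,dz')<\infty$.

**(A3)** The ratios $\hat k_t/k_t$, $\hat g_t/g_t$ and $d\hat\pi_0/d\pi_0$ lie in $[e^{-\beta},e^\beta]$.

**(A4)** The mass $\zeta_t(x)=\int\hat g_t(y|x)\,dy$ satisfies $\zeta_t(x)\le e^\delta\zeta_t(x')$.

The hypotheses of Torma and Szepesvári give (A1), with $\nu$ equal to Lebesgue measure divided by $\varepsilon$, and they give (A2). Their Hilbert metric bounds give (A3) after $\hat g$ is multiplied by a function of $y$, which does not change the algorithm. Under (A3), assumption (A4) always holds with $\delta=2\beta$. It holds with $\delta=0$ if the function $\hat g_t$ in (A3) is a probability density in $y$, and we then call the model *normalized*.

Throughout, $C$ and $c$ are positive universal constants whose values may change, and

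$$\rho=\varepsilon^2,\qquad n=\rho N/a^2,\qquad \gamma=\rho\,\nu(\mathcal X)\in[\rho,1].$$

A simple example shows what error to expect. A *noisy copy* of an element of a finite set equals that element with probability $1/2$, and is drawn uniformly otherwise.

**Example 2.1.** Let $a\ge2$ and $L=\min(N,\lfloor a^2\rfloor-1)$. A state consists of a type $\pm1$ and a mark in $\{1,\dots,L\}$. The type starts uniform and changes with probability $\rho/(1+\rho)$ at each step. The mark is drawn afresh and uniformly, and the observation is a noisy copy of it. The filter uses this exact model, so (A1)–(A4) hold with $\beta=\delta=0$.

Let $f$ be the type, so that $\pi_t(f)=0$. The weights are independent of the types. Before normalization a weight is $L+1$ with probability $1/L$, and $1$ otherwise. Jensen's inequality gives

$$w:=E\sum_i(w_t^{(i)})^2\ge\frac NL\,\frac{(L+1)^2}{(L+2N-1)^2}\ge\frac L{9N}.$$

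Put $\omega=(1-\rho)/(1+\rho)$. The weighted mean $x_t$ of the types satisfies $Ex_t^2=w+(1-w)\omega^2Ex_{t-1}^2$, so $\lim_t Ex_t^2\ge w/(w+4\rho)$. Resampling only increases the second moment. Hence, for every $N$, all large $t$ and every record,

$$\mathcal E_t\ge c\min\Big(1,\frac a{\varepsilon\sqrt N}\Big).\tag{1}$$

Replacing states and symbols by intervals turns this into a time-homogeneous model that satisfies the original hypotheses of Torma and Szepesvári.

## 3. UNIFORM CONVERGENCE ON TYPICAL OBSERVATIONS

**Theorem 3.1.** *Assume (A1)–(A4). There is a universal constant $C$ such that the following hold for all $N\ge1$ and $t\ge0$.*

*(i) For every $p\ge1$, with probability at least $1-e^{-p}$ under the true model,*

$$\mathcal E_t\le C\Big[\frac{\sqrt p}{\varepsilon}\Big(\frac a{\sqrt N}+\beta\Big)+\frac\delta{\varepsilon^2}\Big].\tag{2}$$

*In particular, $\sup_t(E\mathcal E_t^2)^{1/2}\le C[(a/\sqrt N+\beta)/\varepsilon+\delta/\varepsilon^2]$.*

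*(ii) For every observation record, $\mathcal E_t\le C(a/\sqrt N+\beta)/\varepsilon^2$. In this part $\hat K_t$ may also depend on $Y_t$.*

The proof rests on one idea. In second moments, sampling acts like adding a constant of order $a^2/N$ to the transition density. In reciprocal moments it acts like subtracting one. The lower bound $\rho$ on the density absorbs both changes once $n$ is large.

The case $t=0$ is immediate, so fix $t\ge1$. Write $\mu^h=h\mu/\mu(h)$, and let $\|\cdot\|$ be the total variation norm, which is at most $2$ for a difference of probability measures. For finite measures $\mu\ll\bar\mu$,

$$\|\mu^h-\bar\mu^h\|\le2\int\Big|\frac{d\mu}{d\bar\mu}-1\Big|\,d\bar\mu^h.\tag{3}$$

For a random signed measure $D$, put $\|D\|_Y=E(\|D\|^2|Y_{1:t})^{1/2}$.

Let $G_s=\hat g_s(Y_s|\cdot)$ and $\tilde g_s=\hat g_s/\zeta_s$. Thus $\tilde g_s$ is a probability density within a factor $e^{\pm2\beta}$ of $g_s$. Define

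$$\eta_1^N=\hat\pi_0\hat K_1,\qquad \eta^N_{s+1}=\sum_iw_s^{(i)}\hat K_{s+1}(Z_s^{(i)},\cdot).$$

The *past* at time $s$ consists of $Y_{1:s-1}$ and the $Z_r^{(i)}$ with $r<s$. Given the past and all observations, the $Z_s^{(i)}$ are independent with law $\eta^N_s$. By (A2), $G_s\le a^2\eta_s^N(G_s)$.

For $1\le s\le t$, let $\hat\Phi_s(\mu)$ be the filter at time $t$, computed exactly in the model $(\hat K,\hat g)$ from the prediction $\mu$ at time $s$. Define $\tilde\Phi_s$ in the same way for $(\hat K,\tilde g)$.

The weighted estimate of $\hat\Phi_t(\eta^N_t)(f)$ is a ratio of two sample means. After division by $\eta_t^N(G_t)$, each has standard deviation at most $a/\sqrt N$. The error of the ratio is at most the sum of their errors. Including the last resampling, we get

$$\mathcal E_t\le3a/\sqrt N+\|\hat\Phi_t(\eta_t^N)-\pi_t\|_Y.\tag{4}$$

We need four lemmas. The first is classical.

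**Lemma 3.2.** *Fix the observations. There are a positive function $h_s$ and a Markov kernel $Q_s$ such that $\hat\Phi_s(\mu)=\mu^{h_s}Q_s$ for all $\mu$, and $Q_s$ contracts total variation by the factor $(1-\rho)^{t-s}$. The same is true of $\tilde\Phi_s$. Moreover,*

$$\|\hat\Phi_s(\mu)-\tilde\Phi_s(\mu)\|\le C\delta/\rho,\qquad \|\hat\Phi_1(\eta_1^N)-\pi_t\|\le C\beta/\rho.\tag{5}$$

*Proof.* Put $h_t=G_t$ and $h_s=G_s\hat K_{s+1}h_{s+1}$. Then $Q_s$ is the product of the kernels $x\mapsto\hat K_r(x,\cdot)^{h_r}$ for $s<r\le t$, and each of these dominates $\rho\,\nu^{h_r}$. The same argument applies to $\tilde\Phi_s$.

For (5), replace the factors of the other model by those of the approximate model one at a time, starting with the last. A replacement at time $r$ multiplies the measure at that time by a function within $e^{\pm b}$ of a constant, where $b=\delta$ or $b=2\beta$ respectively. By (3), the result moves by at most $2\min(1,e^b-1)(1-\rho)^{t-r}$. Sum over $r$. □

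**Lemma 3.3.** *Condition on the observations and on the past at time $s$.*

*(i) For $\theta\ge0$ define*

$$q_s^\theta=\frac{d\eta_s^N}{d\nu},\qquad q^\theta_{r+1}(z)=\int q_r^\theta(x)G_r(x)\big(\hat k_{r+1}(x,z)+\theta\big)\nu(dx).$$

*With $\theta=\rho/(2n)$, for all $r\ge s$ and bounded $h>0$,*

$$E\|(\eta_r^N)^h-(q_r^0\nu)^h\|^2\le4\int\big[(q_r^\theta/q_r^0)^2-1\big]\,d(q_r^0\nu)^h.\tag{6}$$

*(ii) Let $u^N$ and $\bar u$ be the densities of $\eta^N_{s+1}$ and $(\eta_s^N)^{G_s}\hat K_{s+1}$. If $n\ge35$, then*

$$E\frac1{u^N(z)}\le\frac1{\bar u(z)-3\rho/n}.\tag{7}$$

*Proof.* (i) Put $v_s=q_s^0$ and

$$v_{r+1}(z)=\frac{\nu(v_r)}N\sum_iG_r(Z_r^{(i)})\hat k_{r+1}(Z_r^{(i)},z).$$

Then $v_r\nu$ is proportional to $\eta^N_r$. Given the past at time $r$, the mean of $v_{r+1}(z)$ is $b=\nu(v_rG_r\hat k_{r+1}(\cdot,z))$. Since $\nu(v_r)G_r\le a^2\nu(v_rG_r)$ and $\hat k\le1$, its variance is at most $2\theta\,\nu(v_rG_r)\,b$. Its second moment is therefore at most $(b+\theta\nu(v_rG_r))^2$.

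Induction and Minkowski's inequality give $Ev_r=q^0_r$ and $(Ev_r^2)^{1/2}\le q_r^\theta$ pointwise. Now (6) follows from (3) and Jensen's inequality.

(ii) Fix $z$. Write $v_i=G_s(Z_s^{(i)})/\eta_s^N(G_s)$, $k_i=\hat k_{s+1}(Z^{(i)}_s,z)$ and $\sigma=a^2/(N\bar u)\le1/n$. Set

$$U=\frac1N\sum_iv_i\Big(1-\frac{k_i}{\bar u}\Big),\qquad W=\frac1N\sum_i\frac{v_ik_i}{\bar u}.$$

Then $EU=0$, $EW=1$, and both variances are at most $\sigma$. The quantity $\Delta=\bar u/u^N-1$ equals $U/W$, so $\Delta=U+\Delta(1-W)$.

On $\{W\ge1/2\}$ the last term is at most $2|U||1-W|$, which has mean at most $2\sigma$. On $\{W<1/2\}$ it is at most $\bar u/\rho=1/(n\sigma)$. The variables $v_ik_i/\bar u$ are nonnegative, with second moment at most $N\sigma$. Chernoff's bound with $e^{-x}\le1-x+x^2/2$ therefore gives

$$P(W<1/2)\le e^{-1/(8\sigma)}\le35\sigma^2 .$$

Hence $E(\bar u/u^N)\le1+3\sigma\le1/(1-3\sigma)$, which is (7). □

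For probability measures $\eta\ll\mu$, define

$$R(\eta,\mu)=\int\frac{d\eta}{d\mu}\,d\eta=1+\chi^2(\eta,\mu),\qquad V=\sqrt R-1 .$$

Then $\|\eta-\mu\|^2\le\min(4,\chi^2)\le4V$. The square root is chosen so that an exact Bayes update does not increase $V$ on average.

**Lemma 3.4.** *(i) If $\kappa:=1/n+\beta^2/\rho+\delta^2/\rho^2$ is below a small universal constant, then $\sup_sEV(\eta_s,\eta_s^N)\le C\kappa$.*

*(ii) Fix $Y_{1:s-1}$, and let $Y_{s:t}$ be generated by $(\hat K,\tilde g)$ from $X_s\sim\eta$. Then*

$$EV(\tilde\Phi_s(\eta),\tilde\Phi_s(\mu))\le e^{-\gamma(t-s)/4}V(\eta,\mu).$$

*Proof.* We have $V=\varphi(\chi^2)$, where $\varphi(x)=\sqrt{1+x}-1$ is increasing and concave, and

$$\varphi(bx+b')\le\max(b,\sqrt b)\,\varphi(x)+b'/2\qquad(b,b'\ge0).\tag{8}$$

For (i), condition on the past at time $s$, and write $\eta=\eta_s$, $\mu=\eta^N_s$. We follow one iteration in three steps.

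*Normalization.* Let $\mu'=\mu^{\zeta_s}$. Since $d\mu'/d\mu\in[e^{-\delta},e^\delta]$ and $\delta/\gamma$ is small,

$$\chi^2(\eta,\mu')\le e^\delta\Big(\sqrt{\chi^2(\eta,\mu)}+e^\delta-1\Big)^2\le\Big(1+\frac\gamma{16}\Big)\chi^2(\eta,\mu)+\frac{C\delta^2}\gamma .$$

By (8), $V(\eta,\mu')\le(1+\gamma/16)V(\eta,\mu)+C\gamma\kappa$.

*Update.* Let $\bar\pi=\mu^{G_s}$, which is the update of $\mu'$ by $\tilde g_s$. Abbreviate $g_y=g_s(y|\cdot)$ and $\tilde g_y=\tilde g_s(y|\cdot)$. The conditional density of $Y_s$ is $\eta(g_y)$. By Cauchy–Schwarz,

$$E\sqrt{R(\pi_s,\bar\pi)}=\int\Big[\mu'(\tilde g_y)\;\eta\Big(\frac{d\eta}{d\mu'}\frac{g_y^2}{\tilde g_y}\Big)\Big]^{1/2}dy\le\sqrt{(1+C\beta^2)R(\eta,\mu')}.$$

Here we used $\int g_y^2/\tilde g_y\,dy=1+\int(g_y/\tilde g_y-1)^2\tilde g_y\,dy\le1+C\beta^2$. Thus $EV(\pi_s,\bar\pi)\le(1+\gamma/16)V(\eta,\mu')+C\gamma\kappa$.

*Sampling and prediction.* Condition also on $Y_s$, and let $u$ be the density of $\eta_{s+1}$. By (7) and the inequality $(x+x')^2/(y+y')\le x^2/y+x'^2/y'$,

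$$ER(\eta_{s+1},\eta^N_{s+1})\le\int\frac{u^2\,d\nu}{\bar u-3\rho/n}\le\int\frac{(u-\rho/2)^2}{\bar u-\rho/2}\,d\nu+\frac{\gamma/2}{1-6/n}.$$

Put $k'=k_{s+1}-\rho/2$ and $\hat k'=\hat k_{s+1}-\rho/2\ge\hat k_{s+1}/2$. By Cauchy–Schwarz in $x$, the last integral is at most $R(\pi_s,\bar\pi)$ times

$$\sup_x\int\frac{k'^2}{\hat k'}\,d\nu=1-\frac\gamma2+\sup_x\int\frac{(k'-\hat k')^2}{\hat k'}\,d\nu\le1-\frac\gamma2+C\beta^2 .$$

Hence $E\chi^2(\eta_{s+1},\eta_{s+1}^N)\le(1-\gamma/3)\chi^2(\pi_s,\bar\pi)+C\gamma\kappa$. By concavity and (8), the same inequality holds for $V$ with the factor $1-\gamma/6$.

Together the three steps give

$$EV(\eta_{s+1},\eta^N_{s+1})\le e^{-\gamma/24}EV(\eta_s,\eta_s^N)+C\gamma\kappa .$$

Since $V(\eta_1,\eta_1^N)\le C\beta^2$, part (i) follows.

In (ii) the two filters use the same normalized model, and there is no sampling. The calculations above then show that an update does not increase $EV$, and that a prediction multiplies $\chi^2$ by at most $1-\gamma/2$. Apply (8). □

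The next lemma shows that the errors of a normalized model accumulate like a random walk. Define

$$\Lambda_s=\prod_{r=s}^t\frac{\tilde g_r}{g_r}(Y_r|X_r)\prod_{r=s+1}^t\frac{\hat k_r}{k_r}(X_{r-1},X_r).$$

**Lemma 3.5.** *For $p\ge2$ and $1\le s\le t$, $\;(E\|\tilde\Phi_s(\eta_s)-\pi_t\|^p)^{1/p}\le C\beta\sqrt{p/\rho}$.*

*Proof.* We may assume $\beta\le1$. Let $\Pi$ be the posterior law of $X_{0:t}$, and let $\Pi_r=\Pi^{\Lambda_r}$. The last marginal of $\Pi_r$ is $\tilde\Phi_r(\eta_r)$.

Taken in time order, the $m\le2(t-r+1)$ factors of $\Lambda_r$ have conditional mean one and lie within $C\beta$ of one. By Hoeffding's lemma and $x^p\le e^{p(x-1)}$, every partial product has $L^p$ norm at most $e^{Cmp\beta^2}$.

Martingale differences $d_i$ satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$ (Rio, 2009). Therefore $\|\Lambda_r-1\|_p\le C\beta\sqrt{mp}$ if $mp\beta^2\le1$. Using (3) in that case and the trivial bound otherwise, we get

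$$(E\|\Pi_r-\Pi\|^p)^{1/p}\le C\beta\sqrt{p(t-r+1)}.\tag{9}$$

Let $s_j=\max(s,t-j\lceil1/\rho\rceil)$. After time $s_j$, the laws $\Pi_{s_j}$ and $\Pi_{s_{j+1}}$ have the same transition kernels. Lemma 3.2 gives

$$\|\tilde\Phi_s(\eta_s)-\pi_t\|\le\|\Pi_t-\Pi\|+\sum_{j\ge0}e^{-j}\|\Pi_{s_j}-\Pi_{s_{j+1}}\|.$$

Apply (9) and sum. □

*Proof of Theorem 3.1.* We begin with (ii). Let $s_j=\max(1,t-j\lceil1/\rho\rceil)$. Over the block from $s_{j+1}$ to $s_j$, the ratio $q^\theta/q^0$ is at most $(1+1/(2n))^{2/\rho}\le e^{1/(n\rho)}$. By Lemma 3.2 and (6) with $h=h_{s_j}$,

$$\|\hat\Phi_{s_j}(\eta^N_{s_j})-\hat\Phi_{s_{j+1}}(\eta^N_{s_{j+1}})\|_Y\le2e^{-j}\min\big(1,e^{2/(n\rho)}-1\big)^{1/2}\le\frac{Ce^{-j}}{\sqrt{n\rho}}.$$

Sum over $j$ and use (4) and (5). The observations were fixed throughout this argument, so (ii) is proved.

For (i), put $B=\sqrt{p/n}+\beta\sqrt{p/\rho}+\delta/\rho$. We must show that $\mathcal E_t\le CB$ with probability at least $1-e^{-p}$. Since $\mathcal E_t\le2$, we may assume that $B$ is below a small universal constant. Then $\kappa\le B^2$, and Lemma 3.4 applies.

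Let $T=\lceil32p/\gamma\rceil$, $s=\max(1,t-T)$ and $\mu=\eta_s^N$. Write $\hat\Phi_t(\eta_t^N)-\pi_t=D_1+D_2+D_3+D_4$, where

$$\begin{aligned}D_1&=\hat\Phi_t(\eta^N_t)-\hat\Phi_s(\mu),& D_2&=\hat\Phi_s(\mu)-\tilde\Phi_s(\mu),\\ D_3&=\tilde\Phi_s(\mu)-\tilde\Phi_s(\eta_s),& D_4&=\tilde\Phi_s(\eta_s)-\pi_t.\end{aligned}$$

By (5), $\|D_2\|\le CB$ always. By Lemma 3.5 with exponent $p+2$ and Markov's inequality, $\|D_4\|\le CB$ except with probability $e^{-p-2}$.

For the other two terms we use the probability measure $\tilde P=\Lambda_sP$. Under $\tilde P$, the observations $Y_{s:t}$ are generated by $(\hat K,\tilde g)$ from $X_s\sim\eta_s$. The law of the past at time $s$ is unchanged. So is the law of the particles given the observations, and hence so is $\|\cdot\|_Y$. For every event $A$,

$$P(A)^2\le\tilde P(A)\,E\Lambda_s^{-1}\le\tilde P(A)\,e^{C\beta^2(T+1)}\le2\tilde P(A),\tag{10}$$

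because $\beta^2(T+1)\le CB^2$.

If $s=1$, then (A3), (3) and Lemma 3.2 give $\|D_3\|\le C\beta$. Otherwise the two parts of Lemma 3.4 give $\tilde E\|D_3\|^2\le Ce^{-8p}\kappa$. In both cases $\|D_3\|_Y\le CB$, except with $\tilde P$-probability $e^{-8p}$.

It remains to bound $D_1$. Condition on the past at time $s$. Let $P^\mu$ be the law of $(X_{s:t},Y_{s:t})$ in the model $(\hat K,\tilde g)$ with $X_s\sim\mu$, and put

$$J=\sum_{r=s+1}^t\frac\rho{\hat k_r(X_{r-1},X_r)}.$$

Each summand lies in $[0,1]$ and has conditional mean $\gamma$ under $P^\mu$. Hence $E^\mu e^J\le e^{2\gamma T}$.

For fixed observations, let $\langle\cdot\rangle$ denote expectation under the path law proportional to

$$\mu(dx_s)\prod_{r=s+1}^t\hat K_r(x_{r-1},dx_r)\prod_{r=s}^tG_r(x_r).$$

By (A4), this law is at most $e^{\delta(T+1)}$ times the posterior under $P^\mu$. Since $\delta\le\gamma$ and $\gamma T\le33p$, the variable $\Theta=\log\langle e^J\rangle\ge0$ satisfies

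$$E^\mu e^\Theta\le e^{Cp}.\tag{11}$$

In Lemma 3.3(i),

$$\frac{q_t^\theta(z)}{q_t^0(z)}=\Big\langle\prod_{r=s+1}^t\Big(1+\frac\theta{\hat k_r(X_{r-1},X_r)}\Big)\,\Big|\,X_t=z\Big\rangle\le\langle e^{J/(2n)}|X_t=z\rangle .$$

Apply (6) with $h=G_t$, and then Jensen's inequality. As $n\ge1$,

$$E(\|D_1\|^2\,|\,Y_{1:t},\text{past})\le4\min(1,e^{\Theta/n}-1)\le8\Theta/n.\tag{12}$$

Given the past, $\tilde P$ has density $(d\eta_s/d\mu)(X_s)$ with respect to $P^\mu$. By Cauchy–Schwarz, (11) and Lemma 3.4(i),

$$\tilde Ee^{\Theta/2}\le e^{Cp}\,E\sqrt{R(\eta_s,\eta_s^N)}\le Ce^{Cp}.$$

Jensen's and Markov's inequalities now give $E(\Theta|Y_{1:t})\le Cp$, except with $\tilde P$-probability $e^{-8p}$. Outside this exceptional event, (12) yields $\|D_1\|_Y\le C\sqrt{p/n}\le CB$.

By (10), the three exceptional events have total $P$-probability at most $e^{-p-2}+2\sqrt2\,e^{-4p}<e^{-p}$. Together with (4), this proves (2). The mean square bound follows by integrating over $p$. □

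## 4. LOWER BOUNDS

We now show that each term of (2) is needed. In this section $a\ge2$ and $\varepsilon\le1/2$. All the models are finite and satisfy (A1)–(A4).

**Theorem 4.1.** *There is a universal $c>0$ such that each of the following holds for a suitable model and time $t$.*

*(i) Let $2\le p\le\min(a,1/\varepsilon)$ and $\beta=\delta=0$. For all large $N$, $\;P\big(\mathcal E_t\ge ca\sqrt p/(\varepsilon\sqrt N)\big)>e^{-p}$. The model may be time-varying.*

*(ii) Let $2\le p\le\varepsilon^{-2}$ and $\delta=0$. For $\beta$ small enough and then $N$ large enough, $P(\mathcal E_t\ge c\beta\sqrt p/\varepsilon)>e^{-p}$.*

*(iii) For $\beta=\delta$ small enough and then $N$ large enough, $\mathcal E_t\ge c\delta/\varepsilon^2$ for every record.*

*Proof.* For (ii) and (iii), take the chain of types from Example 2.1 and $t=\lfloor1/\rho\rfloor$, so that $\omega^t\ge c$. If type $x$ receives weight $1+u_sx$ at time $s$, the filter mean obeys $m_s=(\omega m_{s-1}+u_s)/(1+\omega m_{s-1}u_s)$. For fixed $t$, therefore,

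$$m_t=\sum_{s=1}^t\omega^{t-s}u_s+O(\max_su_s^2).\tag{13}$$

Let the observations be fair signs, independent of the state. The true posterior mean is then $0$, while the particle estimate tends to $m_t$ as $N\to\infty$.

For (iii), take $\hat g(y|x)=e^{\delta x/2}/2$, so that $u_s=\tanh(\delta/2)$, and use (13).

For (ii), take $\hat g(y|x)=(1+bxy)/2$ with $b=1-e^{-\beta}$, so that $u_s=bY_s$. Split the sum in (13) into $\lfloor p/2\rfloor$ blocks of nearly equal length. By symmetry and the Paley–Zygmund inequality, each block exceeds a quarter of its standard deviation with probability at least $(15/16)^2/6>e^{-2}$. The blocks are independent. When all of them do so, the sum is at least $cb\sqrt{pt}$.

For (i), put $j=\lfloor p/(2\cdot10^4)\rfloor$. If $j=0$, use (1). Otherwise set

$$m=10^4j,\quad M=m^2,\quad L=\lfloor a^2/2\rfloor-1,\quad \ell=\lceil2/(\rho M)\rceil,\quad b=1+\rho(M-1).$$

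Then $\rho M\le1$ and $2(M+1)\le a^2$. Time consists of $j$ cycles of length $\ell$ and one final step, so $t=j\ell+1\le4j/(\rho M)$.

A state has a type in $\{0,\dots,M\}$ and a fresh uniform mark in $\{1,\dots,L\}$. The initial type is $0$ with probability $1/(1+m)$, and is otherwise uniform on the positive types. The transition weights are $1$ for keeping the type and $\rho$ for each possible change. At the first step of each cycle, all weights between positive types are replaced by their average $b/M$. Every row sums to $1+\rho M$, and (A1) holds.

An observation has two conditionally independent parts.

- $Y'_s$ is a noisy copy of the mark, except at the last step of a cycle. There it is a noisy copy of the type in $\{1,\dots,M\}$, or is uniform on this set if the type is $0$. At time $t$ it is absent.
- $Y''_s$ is a bit. It equals $0$ with probability $1/(1+\rho M)$ for type $0$, and with $1/b$ times this probability for positive types. At time $t$ these probabilities are $1/2$ and $1/(2mb)$.

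All likelihood ratios are at most $a^2$, so (A2) holds. The event $\Omega$ that all bits equal $0$ has probability at least $e^{-6j}/(4m)>e^{-p}$.

Let $I_s$ indicate that the type at time $s$ is positive. Because positive types are reshuffled in each cycle, the sequence $Y'$ is uniform and independent of $(I,Y'')$. On $\Omega$, up to a common factor, each of the two constant paths of $I$ has posterior weight $m$. A path with $r$ switches has weight at most $m(\rho m)^r$. Hence the nonconstant paths have posterior probability at most $(1+\rho m)^t-1\le5\cdot10^{-4}$, and each constant path has posterior probability at least $1/3$.

Let $f$ be the indicator of type $0$, so that $\pi_t(f)\ge1/3$ on $\Omega$. Let $s$ be any step of a cycle other than its last. Let $x_s$ be the state whose mark is $Y'_s$ and whose type is the symbol observed at the end of that cycle. By symmetry,

$$\eta_s(x_s)\le\frac1{ML},\qquad P(X_s=x_s|Y_{1:t})\ge\frac13\cdot b^{-\ell}\cdot\frac14\ge\frac{e^{-3}}{12}.$$

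The three factors account for $I\equiv1$, for an unchanged type during the cycle, and for two correct copies. Consequently

$$E\big[(\pi_t(f)-f(X_t))1_{\{X_s=x_s\}}\,\big|\,Y_{1:t}\big]\ge e^{-3}/36-5\cdot10^{-4}>0.\tag{14}$$

We use the central limit theorem for N-IPS (see Douc *et al.*, 2014, Theorem 2 and Corollary 3). For a fixed record, $\sqrt N$ times the error of the weighted estimate is asymptotically centered normal, with variance

$$\sum_{s=1}^t\sum_x\frac{E\big[(f(X_t)-\pi_t(f))1_{\{X_s=x\}}\,\big|\,Y_{1:t}\big]^2}{\eta_s(x)}.$$

By (14), this is at least $c\,j(\ell-1)ML\ge cpa^2/\rho$ on $\Omega$. There are finitely many records, and resampling does not decrease the mean square error. Fatou's lemma completes the proof. □

The order $a/(\varepsilon\sqrt N)$ is not peculiar to N-IPS. Call an algorithm *simulation-based* if it knows $\pi_0$, $g$ and the observations, but has access to each $K_s$ only through at most $N$ draws from distributions $K_s(x,\cdot)$. The points $x$ and the order of the draws may be chosen adaptively. This class includes LS-N-IPS with any search that uses only $g$.

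**Proposition 4.2.** *For all large $N$ there are a time $t$, a function $f$ with $\|f\|_\infty=1$, and a finite family of time-varying models with the following property. Every simulation-based estimate of $\pi_t(f)$ has root mean square error at least $ca/(\varepsilon\sqrt N)$ in some model of the family, the observations being drawn from that model.*

*Proof.* Use the chain of types from Example 2.1 with $3\rho$ in place of $\rho$, and change $\omega$ accordingly. Let $f$ be the type, $t=\lfloor1/\rho\rfloor$, $L=\lfloor(a^2-1)/2\rfloor$ and $d=c_0\sqrt{L/N}\le1/2$.

A mark is now a pair $(e,b)$, with $e$ uniform in $\{1,\dots,L\}$. Given $e$ and the new type $x$, the sign $b$ has mean $d\,x\,\sigma_{s,e}$. The unknown signs $\sigma_{s,e}$ index the family. The observation $(e_s,b_s)$ is a noisy copy of the mark. Then (A1) and (A2) hold, and (13) gives

$$\pi_t(f)=\frac d2\sum_s\omega^{t-s}b_s\sigma_{s,e_s}+O(d^2).$$

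Draw the signs independently and uniformly. We may suppose that the algorithm makes all $N$ draws at each step and is also shown the hidden path. The likelihood factorizes over the signs, so they remain independent given all the data.

The information on $\sigma_{s,e_s}$ consists of the products $xb$ in those draws from $K_s$ that have $e=e_s$. Given the signs and the values $e$, these products are independent with mean $d\sigma_{s,e_s}$, whatever the starting points. Their expected number is at most $1+N/L$. By Pinsker's inequality, the posterior mean of $\sigma_{s,e_s}$ has expected absolute value at most $Cd\sqrt{1+N/L}$. This is at most $1/2$ for small $c_0$ and $N\ge L$.

Each such sign therefore has expected posterior variance at least $1/2$. The root mean square error, averaged over the family, is at least $cd\sqrt t-O(d^2)$, which proves the claim for large $N$. □

## 5. RESULTS FOR LOCAL SEARCH

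LS-N-IPS starts from $\pi_0$ and draws $U_t^{(i)}\sim K_t(X^{(i)}_{t-1},\cdot)$. It moves this point to $S_\lambda(U_t^{(i)},Y_t)$, and weights the moved point by $g$. The search travels a distance of at most $\lambda$ and never lowers the likelihood.

A search can send a whole neighborhood to one maximizer, so the moved points need not have a density. We therefore apply Theorem 3.1 to the points before the search. Define

$$\zeta(u)=\int g(y|S_\lambda(u,y))\,dy,\qquad \delta_\lambda=\log\frac{\sup\zeta}{\inf\zeta}.$$

**Corollary 5.1.** *Let the true model $(K_t,g)$, on a metric state space, satisfy (A1) and (A2). Let $\log k_t(\cdot,z)$ and $\log g(y|\cdot)$ be $L_0$-Lipschitz, with $L_0\lambda\le1$. For each $t$ and $p\ge1$, with probability at least $1-e^{-p}$, the conditional root mean square error of LS-N-IPS is at most*

$$C\Big[\frac{\sqrt p}\varepsilon\Big(\frac a{\sqrt N}+L_0\lambda\Big)+\frac{\delta_\lambda}{\varepsilon^2}\Big]+\lambda\operatorname{Lip}(f)$$

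*for every Lipschitz $f$ with $\|f\|_\infty\le1$. Always $\delta_\lambda\le L_0\lambda$. If each weight is divided by $\zeta(U_t^{(i)})$, the term with $\delta_\lambda$ can be deleted.*

*Proof.* The points $U_t^{(i)}$ are the proposals of N-IPS for the model $\hat k_1=k_1$,

$$\hat k_t(x,z)=k_t(S_\lambda(x,Y_{t-1}),z)\quad(t\ge2),\qquad \hat g(y|u)=g(y|S_\lambda(u,y)).$$

These kernels depend only on past observations and satisfy (A1). Since $g\le\hat g\le\sup_xg(y|x)$, (A2) is inherited. The Lipschitz conditions give (A3) with $\beta=L_0\lambda$, and also $1\le\zeta\le e^{L_0\lambda}$. The last search changes the estimate by at most $\lambda\operatorname{Lip}(f)$.

Dividing $\hat g$ by $\zeta$ gives $\delta=0$, preserves (A3), and multiplies $a^2$ by at most $e$. □

Sometimes no correction is needed. Suppose that states and observations lie on tori, that $g(y|x)=g_0(y-Hx)$ for a homomorphism $H$, and that the search maximizes the likelihood over a ball of radius $\lambda$. Then $\zeta$ is constant by translation invariance, so $\delta_\lambda=0$.

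## 6. RELATED WORK

The link between filter stability and uniform particle convergence is due to Del Moral and Guionnet (2001). Le Gland and Oudjane (2004) obtained the rate $N^{-1/2}$ and robustness to model errors by means of the Hilbert metric. Theorem 7.4.4 of Del Moral (2004), as restated by Karjalainen *et al.* (2023, Lemma 2.3), bounds the $L^2$ error of the predictor by $2a^2\varepsilon^{-6}/\sqrt N$ for functions of unit oscillation. These are the closest results under our hypotheses, and Lemma 3.2 belongs to this theory. We know of no earlier bound with the order, or the tail over observation records, of Theorem 3.1(i).

Another line of work weakens the mixing assumption. It includes Oudjane and Rubenthaler (2005), van Handel (2009), Whiteley (2013), Douc *et al.* (2014) and the perturbation theory of Del Moral and Gerber (2026). González *et al.* (2026) bound the effect of misspecified dynamics in expectation over the observations. These results cover models that ours do not.

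Several of our tools have precedents.

- Boyen and Koller (1998) controlled approximate filters by observing that transitions contract relative entropy, while updates do not increase it on average. Lemma 3.4 follows their plan with $\sqrt{1+\chi^2}$, which also pays for the change of measure in the main proof. For the $\chi^2$ divergence in filter stability, see Mehta (2026).
- Second moments of unnormalized particle measures were studied by Cérou *et al.* (2011).
- Example 2.1 is a Wright–Fisher calculation, and Proposition 4.2 uses a random-sign prior in the manner of Assouad.
- Local search is closely related to nudging (Akyildiz and Míguez, 2020). The change of variables in Section 5 corresponds to the alternative nudged model of González *et al.* (2024).
- For a maximizing search, $\zeta$ is the normalizer of Shtarkov's (1987) normalized maximum likelihood.

## 7. CONCLUSIONS

Under strong mixing, and for normalized approximate models chosen from past observations, the error of N-IPS on data from the true model is sub-Gaussian on the scale $(a/\sqrt N+\beta)/\varepsilon$, uniformly in time. Both coefficients have the optimal order. Over the whole class of time-varying models, no simulation-based method improves the first. Local search adds a systematic term that division by $\zeta$ removes.

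The probability in (2) refers to each time separately. We claim optimality of the factor $\sqrt p$ in the sampling term only for $p\le\min(a,1/\varepsilon)$, and we make no optimality claim for the sampling term in Theorem 3.1(ii). It would be of interest to extend the argument to kernels that mix only after several steps.
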